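# The Per-Stage Cost of Bounding Regret in Sequential Empirical Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A regret guarantee in a sequential game should cover every deviation, including those that react to what the player observes. We study how many simulated plays it takes to enclose this regret in an interval of width $W$. The player makes $H$ decisions among $K$ actions, sees one of $B$ signals between decisions, and receives a payoff in $[0,1]$. Every play starts from the beginning of the game. Known guarantees are linear in the tree size $K(BK)^{H-1}$, so each stage costs a factor $BK$. We show that at high accuracy the right factor is, up to absolute constants,
$$\Lambda=\frac{BK}{\min\{\sqrt K,\ \log B\}}.$$
At constant confidence, our algorithm uses $O\big(K(C\Lambda)^{H-1}W^{-2}\log\log(4B)\big)$ plays. For large fixed $B$ and $K$, this is polynomially smaller than the tree. Conversely, $K(c\Lambda)^{H-1}W^{-2}$ plays are necessary when $H\ge2$, $W\le c^H$ and $K\ge C\log^2B$. For every $K$, this lower bound holds up to one factor $B^4$ when $W\le c^H/B^3$. The same bounds hold for finding an approximate best response.

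## Introduction

Empirical game-theoretic analysis studies games that are available only through a simulator (Wellman, Tuyls, and Greenwald 2024). Jecmen et al. (2020) asked how few simulations suffice to place the regret of a proposed equilibrium in a short interval. Their method treats each deviation on a given list as a bandit arm.

The games that motivate the question, such as simulated markets, are dynamic and partially observed. A list of heuristics covers few of the deviations in such a game. A learned best response covers more, but it bounds regret only from below (Timbers et al. 2022). For a two-sided guarantee against all deviations, existing methods need a number of plays linear in
$$Z=K(BK)^{H-1},$$
the number of complete action and signal sequences. The standard lower bounds grow only like $K^H$ or $B^H$. We determine the growth factor per stage, up to absolute constants, at high accuracy.

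Our *first contribution* is an algorithm that replaces the factor $BK$ by $O(\Lambda)$. It assumes nothing about the signal probabilities. At each decision it examines only a few actions closely and extrapolates to the best one. The estimate has small bias and large variance, and averaging over the preceding signal removes the variance. The saving recurs at every stage. For fixed $B$ and $K$ above an absolute constant, the cost is $O(Z^{1-\gamma}/W^2)$ as $H$ grows, where $\gamma=\gamma(B,K)>0$.

Our *second contribution* is a lower bound against all adaptive algorithms, with the same factor $\Lambda$ when $W$ is small enough. Both $\sqrt K$ and $\log B$ are therefore intrinsic. For fixed $H\ge2$ with $B\ge CH^3$, $K\ge CH\log^2B$ and $W\le c$, the two bounds give the cost as
$$\frac{Z}{W^2(\log B)^{H-1}},$$
up to constants depending on $H$ and a single factor $\log\log B$.

## Problem Description

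Fix a profile $p$ and one player with perfect recall, and let all other players follow $p$. The player makes $H$ decisions, each among $K\ge2$ actions. Between consecutive decisions it sees one of at most $B\ge2$ signals. At the end it receives a payoff in $[0,1]$. Given its past actions and signals, the next signal or payoff has a fixed, unknown and arbitrary distribution.

The player thus faces a tree. A *decision node* of height $h$ has $K$ *action nodes* of height $h$. A visit to an action node of height $h\ge2$ draws a signal $o$ with probability $P(o)$ and moves to a decision node of height $h-1$. A visit to an action node of height 1 draws a payoff. The root is a decision node of height $H$. Values are given by
$$V=\max_a Q_a,\qquad Q=\sum_oP(o)V_o,$$
where $Q$ is the mean payoff at height 1. The player's regret is $R=V_{\rm root}-v_p$, where $v_p$ is its expected payoff under $p$.

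A simulator call is one independent *play* from the root. The algorithm chooses the player's actions as the play unfolds, and sees the player's signals and payoff. It cannot restart from an interior node. The case $H=1$ is the problem of Jecmen et al. with bounded payoffs.

**Problem Statement:** Let $N_{\rm bound}$ be the least number of plays with which some algorithm, on every instance, returns an interval of width $W$ that contains $R$ with probability at least $2/3$. Define $N_{\rm find}$ likewise for returning a pure strategy of value at least $V_{\rm root}-W$.

**Further Notation:** Logarithms have base 2. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. A *procedure with budget $n$* at a node controls play below that node during at most $n$ visits. Separate runs of procedures use separate visits and fresh randomness. The law of a run's output therefore does not depend on when its visits arrive.

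## Related Work

**Empirical and Extensive-Form Games:** Zhang and Sandholm (2020) certify equilibria without exploring the whole game when a small certificate exists. Bai et al. (2022) and Fiegel et al. (2023) learn from sampled plays at a cost linear in the number of sequences, up to logarithms and powers of $H$. Their matching lower bounds use trees chosen for the purpose, so they do not settle the tree with $B$ signals at every stage. The bound of order $K^H$ for general partially observed problems appears in Krishnamurthy, Agarwal, and Langford (2016). If the simulator can restart from any visited node, the cost need not depend on $B$ (Kearns, Mansour, and Ng 2002).

**Estimating Optimal Values:** Kong, Valiant, and Brunskill (2020) and Lee et al. (2023) estimate the optimal value of a linear contextual bandit with sublinear samples. Logarithmic savings through polynomial approximation, and lower bounds through moment matching, are established tools in functional estimation (Cai and Low 2011; Valiant and Valiant 2011; Wu and Yang 2019). Those works treat one layer of averaging. Our contribution is to compose both arguments across stages with a constant loss per stage, under adaptive play. We combine estimates of different accuracies as in multilevel Monte Carlo (Giles 2008).

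**Approximate Degree:** The term $\sqrt K$ is the approximate degree of OR (Nisan and Szegedy 1994). Its dual form is bounded indistinguishability (Bogdanov et al. 2016; 2019). Composing such a construction with an average is related to the hardness amplification of Bouland et al. (2017).

## Approaches for Bounding Regret

We give the lower bound first, then a simple approach, and then the algorithm.

**Lower Bound:** The hard instances have regret either $0$ or $1.5W$. The bound therefore applies even to recognizing an exact best response.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for $H\ge2$ and $N\in\{N_{\rm bound},N_{\rm find}\}$:*

*(a) If $K\ge C\log^2B$ and $W\le c^H$, then $N\ge K(c\Lambda)^{H-1}/W^2$.*

*(b) For all $K,B\ge2$, if $W\le c^H/B^3$, then $N\ge K(c\Lambda)^{H-1}/(B^4W^2)$.*

*(c) If $K\ge CH\log^2B$, $B\ge CH^3$ and $W\le c$, then $N\ge K(c\Lambda/H)^{H-1}/W^2$.*

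All payoffs in the construction lie in $\{0,1\}$. A prior on the subtree below a node defines a *system*, meaning a randomized rule for responding to actions given the transcript so far. Two priors are *$(n,\delta)$-close* if, for every procedure with budget $n$, the two transcript laws are within total variation $\delta$. It suffices to check deterministic procedures.

At each height we build a *low* and a *high* prior on action nodes that are close but have different values. The first lemma is a form of the coupling theorem of Lanzenberger and Maurer (2020).

**Lemma 1.** *Let systems $S_0,S_1$ be $(n,\delta)$-close, with $0<\delta<1$. On the first $n$ visits, $S_t$ is a mixture $(1-\delta)S+\delta S_t'$ of systems, where $S$ does not depend on $t$.*

*Proof.* For a partial transcript $u$, let $s_t(u)$ be the product of the response probabilities of $S_t$ along $u$. On complete transcripts set $f=\min(s_0,s_1)$. Extend $f$ backwards by summing over responses and minimizing over actions. Then $f\le s_t$ everywhere. Also, $f(\emptyset)$ is one minus the largest total variation that a procedure can achieve, so $f(\emptyset)\ge1-\delta$.

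Let $S$ give response $o$ after $u$ with probability $f(uo)/f(u)$, and let $s$ be its product of response probabilities. Forward induction gives $(1-\delta)s\le f$. Hence $(s_t-(1-\delta)s)/\delta$ is nonnegative. It equals 1 at $\emptyset$, is additive over responses and is unchanged by actions, so it defines a system $S_t'$. □

The next lemma is a variant of Špalek's (2008) dual polynomial for OR.

**Lemma 2.** *For integers $M\ge2$ and $d\ge1$, there are laws $\nu^0,\nu^1$ on $\{0,\dots,Md^2\}$ whose first $d$ moments agree, with $\nu^1(0)=0$ and $\nu^0(0)\ge\frac{M-1}{M+3}$.*

*Proof.* Define a signed measure $\psi$ by
$$\psi(f)=\sum_{i=-d}^{d}(-1)^i\frac{\binom{2d}{d+i}}{\binom{2d}{d}}\cdot\frac{f(Mi^2)-f(1)}{1-Mi^2}.$$
If $f$ is a polynomial of degree at most $d$, the last quotient is a polynomial in $i$ of degree less than $2d$, so $\psi(f)=0$.

The measure puts mass 1 at 0. Its absolute mass outside $\{0,1\}$ is at most $2\sum_{i\ge1}1/((M-1)i^2)\le4/(M-1)$. Its positive and negative parts have equal mass, and one of them avoids the point 1. That mass is thus at most $1+4/(M-1)$. Normalize the positive part to get $\nu^0$ and the negative part to get $\nu^1$. □

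Suppose $Md^2\le K$. From low and high priors on action nodes, define priors $\mathcal D^0,\mathcal D^1$ on decision nodes as follows. Under $\mathcal D^t$, draw $w\sim\nu^t$. Make a uniformly random set of $w$ actions high and the rest low, and draw their subtrees independently.

**Lemma 3.** *Let $\rho\ge2Md^2/K$. Then $\mathcal D^0,\mathcal D^1$ are $\big(m,\ G\,(Md^2/(K\rho))^{d+1}\big)$-close in each of these cases:*

*(i) The action priors are $(n,\delta)$-close, and $G=(1+2\rho)^{\lfloor m/(n+1)\rfloor}(1+2\rho\delta)^K$.*

*(ii) The actions have height 1, low mean $1/2$ and high mean $1/2+g$, and $\rho\le1/2$ and $G=\exp(192\rho g^2m)$.*

*Proof.* Fix a procedure with budget $m$. Let $P_U$ be its transcript law when $U$ is the set of high actions. Möbius inversion gives signed measures $\Delta_T$ with $P_U=\sum_{T\subseteq U}\Delta_T$. Put $E_r=\sum_{|T|=r}\Delta_T$, and for complex $z$ put
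$$P^z=\sum_Uz^{|U|}(1-z)^{K-|U|}P_U=\sum_rz^rE_r .$$
We show below that $\|P^z\|_1\le G$ for $|z|=\rho$. Cauchy's formula then gives $\|E_r\|_1\le G\rho^{-r}$.

The average of $P_U$ over $|U|=w$ is $\sum_r\binom wr\binom Kr^{-1}E_r$. By Lemma 2, the terms with $r\le d$ agree under $\nu^0$ and $\nu^1$. Each remaining coefficient lies in $[0,(Md^2/K)^r]$. The total variation is thus at most $\frac12G\sum_{r>d}(Md^2/(K\rho))^r$, which gives the claim.

*Case (i).* For each action, toss in advance the coin of Lemma 1. Suppose $u$ coins select a type-dependent system. We can simulate the interaction while reading only the types of those $u$ actions and of actions visited more than $n$ times. After visit $n$, an action responds according to its true conditional law given its type and transcript.

This simulation is a randomized decision tree on the types, of depth at most $u+\lfloor m/(n+1)\rfloor$. Under $P^z$, each read multiplies the absolute mass by at most $|z|+|1-z|\le1+2\rho$, and unread types sum to 1. Averaging over $u\sim\mathrm{Bin}(K,\delta)$ gives $G$.

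*Case (ii).* Let $L_a$ be the likelihood ratio of high to low for action $a$, and let $y_a=L_a-1$. Then $\|P^z\|_1=\mathbb E_\emptyset\prod_a|1+zy_a|$. For $y\ge-1$ define
$$\Phi(y)=1+y\,\mathrm{Re}\,z+\frac{6\rho y^2}{2+y}.$$
For $|y|\le1$ we have $|1+zy|\le1+y\,\mathrm{Re}\,z+\rho^2y^2/2\le\Phi(y)$. For $y\ge1$ we have $|1+zy|\le1+\rho y\le\Phi(y)$. In both cases $\Phi\ge1/2$.

Under $P_\emptyset$, a visit changes one ratio $L$ to $L'=L(1\pm2g)$ with equal probabilities. Since $y^2/(2+y)=L-3+4/(1+L)$, the expected increase in $\Phi$ is
$$24\rho\ \mathbb E\frac{(L'-L)^2}{(1+L)^2(1+L')}\le96\rho g^2\le192\rho g^2\,\Phi .$$
The product $\prod_a\Phi(y_a)$ starts at 1, so after $m$ visits its expectation is at most $G$. □

We next add a signal. Set $\tau=(2M-3)/(2M+6)$. At the next height, let the signal be uniform on $B$ values. The new high prior draws the $B$ children independently from $\mathcal D^1$. The new low prior draws them independently from $\mathcal D^0$, conditioned on at least $\tau B$ of them having $w=0$.

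**Lemma 4.** *Let $B\ge CM^3$ for a large enough constant $C$, and let $m\ge4\log B$ be an integer. If $\mathcal D^0,\mathcal D^1$ are $(m,1/(3B^3))$-close, then the new action priors are $(\lfloor Bm/6\rfloor,B^{-2})$-close.*

*Proof.* By Lemma 2 and Hoeffding's inequality, removing the conditioning costs at most $\exp(-B/(2(M+3)^2))\le B^{-3}$ in total variation. Some child receives more than $m$ visits with probability at most $B(e/6)^m\le B^{-3}$. Stop the procedure just before this happens. Replacing the independent children one at a time then costs at most $B/(3B^3)$. The three terms sum to at most $B^{-2}$. □

*Proof of Theorem 1.* Take $M=2$ for (a) and (b), and $M=H$ for (c). Assume for now that $B\ge CM^3$, with $C$ large. Put
$$g=3W\tau^{-(H-1)},\qquad v=\tfrac12+g,\qquad \delta=B^{-2},\qquad d_0=\lceil4\log B\rceil .$$
If $M=2$ then $\tau=1/10$, and if $M=H$ then $\tau^{H-1}\ge e^{-9}$. The assumptions on $W$ therefore ensure $g\le1/20$, and also $g\le B^{-3}$ in (b).

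Start with low and high means $1/2$ and $v$, and alternate the two constructions. By induction, a high action node of height $h$ always has value $v$, and a low one always has value at most $v-g\tau^{h-1}$. We now find budgets $n_h$ for which these priors are $(n_h,\delta)$-close.

*Many actions: $K\ge8Md_0^2$.* Take $d=d_0$ and $\rho=4Md^2/K\le1/2$. Whenever $G\le2^d$, the distance in Lemma 3 is at most $2^{-d}/4\le1/(3B^3)$.

At height 1, case (ii) gives $G\le2^d$ for $m=\lfloor K/(1200Mdg^2)\rfloor$, and this $m$ is at least $d$. At height $h\ge2$, take $m=\lfloor n_hK/(16Md)\rfloor\ge n_h\ge d$. Case (i) gives
$$G\le\exp(d/2+8Md^2/B^2)\le2^d .$$
Applying Lemma 4 after each step yields
$$n_H\ge g^{-2}\big(cBK/(M\log B)\big)^{H-1}.$$
In this case $\Lambda=BK/\log B$.

*Few actions: $M=2$ and $K<16d_0^2$.* This case is needed only for (b). By Pinsker's inequality we may take $n_1=\lfloor\delta^2/(2g^2)\rfloor\ge d_0$. Put
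$$d=\lfloor\sqrt{K/2}\rfloor,\qquad k=\lfloor(d-1)/2\rfloor,\qquad \rho=B^2/(2K)\ge3,\qquad m=(k+1)n_h .$$
Case (i) gives $G\le e(3\rho)^k\le e\rho^{2k}$. The distance in Lemma 3 is at most
$$e\rho^{2k-d-1}\le4eK^2/B^4\le1/(3B^3).$$
Since $k+1\ge\sqrt K/6$, Lemma 4 yields
$$n_H\ge g^{-2}B^{-4}(cB\sqrt K)^{H-1}.$$
In this case $\Lambda\le CB\sqrt K$.

*The root.* Let $p$ choose root action 1, and let that action pay $v-1.5W$ in expectation whatever follows. In the null prior, all other root actions are independently low. Then $R=0$, and every strategy within $W$ of optimal chooses action 1. If one other action is made high, then $R=1.5W$ and no such strategy chooses action 1. Either task thus distinguishes the two priors with probability at least $2/3$.

Suppose an algorithm uses at most $(K-1)n_H/6$ plays. Under the null, some action $a\ne1$ is visited more than $n_H$ times with probability at most $1/6$. Make this action high. By closeness, the algorithm still reports the null with probability at least $2/3-1/6-\delta>1/3$, a contradiction. Hence $N>(K-1)n_H/6$, and substituting $g$ gives all three bounds.

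*Bounded $B$.* It remains to prove (a) and (b) when $B$ is below an absolute constant, so that $\Lambda\le CK$. Use deterministic signals. Give root action 1 mean $1/2+1.5W$, and give the other $(K-1)K^{H-1}$ action sequences mean $1/2$. Among these, raise the one with the fewest expected visits to $1/2+3W$. The two transcript laws have KL divergence $O(NW^2/K^H)$, so $N\ge cK^H/W^2$. □

**Simple Approach:** Backward induction on estimates splits a node's visits among $K$ actions and then among $B$ signals, paying $BK$ per stage. It makes every estimate of $V_o$ accurate, although the parent needs only $\sum_oP(o)V_o$. Examining a random subset of actions is cheaper, but it can miss the only good action. The resulting bias survives averaging. Our algorithm removes most of this bias and accepts more variance in exchange.

### Extrapolation Algorithm

Set
$$D=\min\{\lfloor\sqrt K\rfloor,\ 1+\lfloor\tfrac14\log_{81}B\rfloor\},\qquad J=\lceil\log_4D\rceil,\qquad q=\max\{2,\,2\log D\}.$$
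Then $BK/D\le C\Lambda$ and $q\le C\log\log(4B)$. Write $\|\cdot\|_q$ for the $L^q$ norm.

Let $U_{D-1}$ be the Chebyshev polynomial of the second kind. Define weights $\omega_i$ by
$$r(z)=z\big(U_{D-1}(\sqrt z)/D\big)^4=\sum_{i=1}^{2D-1}\omega_iz^i .$$
Note that $r(0)=0$ and $r(1)=1$.

---

**Algorithm 1** Estimating values by extrapolation. Budgets are positive reals.

**ACTION$(n)$**, at an action node:
1. If $n<1$, return 0. Otherwise replace $n$ by $\lfloor n\rfloor$.
2. At height 1, return the mean of $n$ payoffs.
3. Otherwise make $n$ visits. As visits reach each child $o$, run DECISION there on consecutive blocks of $1,2,4,\dots$ visits.
4. Return $\sum_o(n_o/n)\widehat V_o$, where $n_o$ counts visits to $o$ and $\widehat V_o$ comes from its last complete block.

**KNOCKOUT$(n)$**, on a set of $k$ actions:
1. Pad the set with duplicates to size $2^I<2k$.
2. In round $i=0,\dots,I-1$, pair the survivors. Run ACTION$((3/2)^in/(8k))$ on each, and keep the one with the larger estimate in each pair.
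3. Return the winner and a fresh estimate of its value from ACTION$((3/2)^In/(8k))$.

**DECISION$(m)$**, at a decision node:
1. Split the actions into $D^2$ nonempty groups of size at most $2K/D^2$.
2. For each group $a$ and $0\le j\le J$, let $x_a^j$ be the estimate from one run of KNOCKOUT$(m/(6D4^j))$. Perform that run only if it is needed below.
3. For each $j<J$, draw $(2D-1)2^j$ groups uniformly with replacement. Let $S_{j,i}$ be the first $i2^j$ draws, and set $F_j(x)=\sum_i\omega_i\max_{a\in S_{j,i}}x_a$.
4. Return $\widehat V=\max_ax_a^J+\sum_{j<J}\big(F_j(x^j)-F_j(x^{j+1})\big)$.

---

**Theorem 2.** *Let $H\ge1$, $K,B\ge2$, $W\in(0,1]$ and $\alpha\in(0,1/2)$. Algorithm 1 yields an interval of width $W$ that contains $R$ with probability at least $1-\alpha$, using at most*
$$\frac{CK(C\Lambda)^{H-1}}{W^2}\,\log\log(4B)\,\log\frac1\alpha$$
*plays.*

Say that a height *has constant* $A\ge1$ if ACTION$(n)$ satisfies $\|\widehat Q-Q\|_q\le\sqrt{A/n}$ there, for every $n>0$ and every instance. We track this constant through one stage. The first step is the tournament argument of Feige et al. (1994).

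**Lemma 5.** *At a height with constant $A$, KNOCKOUT$(n)$ uses at most $n$ visits. The winner's shortfall from the best action, and the estimate's error relative to the best value, both have $L^q$ norm at most $31\sqrt{kA/n}$.*

*Proof.* The number of visits is at most $\sum_i2^{I-i}(3/2)^in/(8k)\le n$. Follow the winner of the part of the bracket that contains a best action. In each round, its true value drops by at most the sum of two fresh absolute errors. Including the final estimate, the total has norm at most
$$2\sqrt{8kA/n}\sum_{i\ge0}(2/3)^{i/2}\le31\sqrt{kA/n}.\qquad\square$$

The next lemma is the source of the saving. It shows that the bias is as small as if there were only $K/D$ actions.

**Lemma 6.** *At a height with constant $A$, DECISION$(m)$ uses at most $m$ visits, and*
$$|\mathbb E\widehat V-V|\le C\sqrt{\frac{KA}{Dm}},\qquad\|\widehat V-V\|_q\le CB^{1/4}\sqrt{\frac{KA}{Dm}} .$$

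*Proof. Budget.* Computing all of $x^J$ takes at most $D^2m/(6D4^J)\le m/6$ visits. Term $j$ takes at most $2D2^j\cdot\frac54\cdot m/(6D4^j)$ more. These terms sum to at most $5m/6$.

*Accuracy of the inputs.* For the analysis, generate every $x_a^j$ first, independently of the draws in step 3. Let $x$ be the vector of true group maxima, so that $V=\max_ax_a$. By Lemma 5, $\|x_a^j-x_a\|_q\le2^j\eta$, where $\eta=C\sqrt{KA/(Dm)}$. Since $(D^2)^{1/q}\le2$,
$$\big\|\max_a|x_a^j-x_a|\big\|_q\le2^{j+1}\eta,\qquad \big\|\max_a|x_a^j-x_a^{j+1}|\big\|_q\le6\cdot2^j\eta.\tag{1}$$

*Bias.* Fix $j<J$ and a vector $y$ with sorted entries $y_{(1)}\ge y_{(2)}\ge\cdots$. Put $z_k=(1-k/D^2)^{2^j}$. The draws in $S_{j,i}$ miss the top $k$ groups with probability $z_k^i$. Therefore
$$\mathbb EF_j(y)=\sum_{k=1}^{D^2}\big(r(z_{k-1})-r(z_k)\big)y_{(k)} .$$
Let $T_j$ be the total variation of $r$ on $[0,z_1]$. Because $r(1)=1$ and $r(0)=0$, the quantity $\mathbb EF_j(y)-y_{(1)}$ is a linear combination of order statistics whose absolute coefficients sum to at most $2T_j$. Order statistics are 1-Lipschitz in the maximum norm, so
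$$\big|\mathbb E[F_j(y)-F_j(y')]-(\max y-\max y')\big|\le2T_j\|y-y'\|_\infty.\tag{2}$$

To bound $T_j$, write $z=\cos^2\theta$ and $s=\sin\theta$, with $0<\theta\le\pi/2$. Then $r=\phi^4\cos^2\theta$, where $\phi=\sin(D\theta)/(Ds)$. We have $|\phi|\le\min\{1,1/(Ds)\}$ and $|d\phi/d\theta|\le2/s$. It follows that
$$|dr/d\theta|\le10D^{-3}s^{-4}\cos\theta .$$
Also $1-z_1\ge2^{j-1}/D^2$, because $2^j\le D^2$. Integrating over $s\ge\sqrt{1-z_1}$ gives $T_j\le10\cdot2^{-3j/2}$.

If every $F_j$ were the exact maximum, $\widehat V$ would telescope to $\max_ax_a^0$. Hence (1) and (2) give
$$|\mathbb E\widehat V-V|\le2\eta+120\eta\sum_{j\ge0}2^{-j/2}\le412\eta .$$

*Fluctuations.* By the recurrence $U_{i+1}(t)=2tU_i(t)-U_{i-1}(t)$, the absolute coefficients of $U_i$ sum to at most $3^i$. Thus
$$1\le\sum_i|\omega_i|\le81^{D-1}/D^4\le B^{1/4}/D^4 .$$
For every outcome of the draws, $F_j$ is Lipschitz in the maximum norm with constant $\sum_i|\omega_i|$. By (1) and $2^J\le2\sqrt D$,
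$$\|\widehat V-V\|_q\le2^J\eta\Big(2+6\sum_i|\omega_i|\Big)\le16B^{1/4}\eta.\qquad\square$$

*Proof of Theorem 2.* We use the following inequality of Rio (2009). For independent centered random variables $Y_i$ and $q\ge2$,
$$\Big\|\sum_iY_i\Big\|_q^2\le(q-1)\sum_i\|Y_i\|_q^2.\tag{3}$$
Rounding a budget $n\ge1$ down costs at most a factor 2 in the constant. For $n<1$, the error is at most $1\le\sqrt{A/n}$. So (3) shows that height 1 has constant $A_1=2q$.

Suppose height $h$ has constant $A$. Write the two bounds of Lemma 6 as $\beta/\sqrt m$ and $B^{1/4}\beta/\sqrt m$, where $\beta=C\sqrt{KA/D}$. At height $h+1$, with an integer budget $n$,
$$\widehat Q-Q=\sum_o\frac{n_o}{n}(\widehat V_o-V_o)+\sum_o\Big(\frac{n_o}{n}-P(o)\Big)V_o .$$
The second sum is the error of a mean of $n$ independent variables in $[0,1]$. Its norm is at most $\sqrt{q/n}$.

For the first sum, condition on the signals. The estimates $\widehat V_o$ are then independent, and each visited child's last complete block has size at least $n_o/4$. The conditional mean has absolute value at most
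$$\frac{2\beta}{n}\sum_o\sqrt{n_o}\le2\beta\sqrt{B/n}.$$
By (3), the centered part has norm at most
$$\Big(q\sum_{o:\,n_o>0}\frac{n_o^2}{n^2}\cdot\frac{16\sqrt B\,\beta^2}{n_o}\Big)^{1/2}=4B^{1/4}\beta\sqrt{q/n}.$$
Since $q\le C\sqrt B$, the total is at most $C\beta\sqrt{B/n}$. Height $h+1$ therefore has constant $C(BK/D)A$. By induction, height $h$ has constant
$$A_h=2q(C_0\Lambda)^{h-1}\tag{4}$$
for an absolute constant $C_0\ge1$.

Now run KNOCKOUT$(n)$ on all root actions, and subtract the mean payoff of $n$ plays of $p$. The result estimates $R$ with $L^2$ error at most $32\sqrt{KA_H/n}$. For $n=\lceil CKA_H/W^2\rceil$, it is within $W/2$ of $R$ with probability at least $3/4$. Center the interval at the median of $O(\log(1/\alpha))$ independent repetitions. □

### Variants

The same estimator also finds a near-optimal deviation, despite using fewer plays than a search of the whole tree.

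**Theorem 3.** *For $H\ge1$, $K,B\ge2$ and $W\in(0,1]$,*
$$N_{\rm find}\le CK(C\Lambda)^{H-1}W^{-2}\log\log(4B).$$

*Proof.* Fix the strategy one stage at a time. Suppose its first $\ell$ stages are fixed, and let $h=H-\ell$. Make $n$ plays that follow these stages. At each decision node $s$ of height $h$ that is reached, run KNOCKOUT on all $K$ actions over blocks of $1,2,4,\dots$ visits. Adopt the winner of the last complete block, or any action if $s$ is never visited.

Given $n_s$ visits, Lemma 5 bounds the expected shortfall at $s$ by $C\sqrt{KA_h/(n_s+1)}$. If $s$ is reached with probability $\pi_s>0$, then $\mathbb E[1/(n_s+1)]\le1/(n\pi_s)$. A pure strategy reaches at most $B^\ell$ such nodes. The expected loss at this stage is therefore at most
$$C\sqrt{KA_h/n}\sum_s\sqrt{\pi_s}\le C\sqrt{KA_hB^\ell/n}\le C\sqrt{KA_H/n},$$
where the last step uses (4) and $\Lambda\ge B$.

The strategy's total shortfall from $V_{\rm root}$ is the sum of these losses over the $H$ stages. Take $n=\lceil CH^2KA_H/W^2\rceil$ and apply Markov's inequality. This uses $Hn$ plays, and $H^3\le8^{H-1}$. □

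In the ranges of Theorem 1(a) and (b), bounding regret and finding a deviation thus have the same growth factor per stage, up to constants.

## Conclusion

At high accuracy, each stage of a sequential game multiplies the worst-case cost of bounding regret by $\Theta(BK/\min\{\sqrt K,\log B\})$. For large fixed $B$ and $K$, a guarantee against every deviation costs polynomially less than the size of the player's tree.

The constants in Algorithm 1 are large, so its saving is asymptotic and we make no claim of practical speed. The factor $\log\log B$, and the factor $B^4$ for small $K$, remain as one-time gaps between the bounds. Our matching lower bound also does not cover fixed $W$, $K$ and $B$ with $H\to\infty$, where a smaller growth factor may be possible.
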